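\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathtools,algorithm,algpseudocode,hyperref}

\newcommand{\eqdef}{\coloneqq}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bits}{\mathsf B}
\newcommand{\KL}[2]{\mathrm D\!\left(#1\,\middle\|\,#2\right)}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Law}{Law}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\bf The Bit Complexity of Distributed Fixed Point Problems\\ in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many bits $n$ nodes must send to find the fixed point of a $(1-\rho)$-contraction of $\R^d$ that is the average of their $c$-Lipschitz local maps. At high accuracy and up to logarithmic factors, the answer is $nd\cdot\min\{1+c/(\sqrt n\rho),\,1/\rho,\,d\}$, in every dimension. When the first term is the relevant one, our bounds match up to a constant. The lower bound holds for all randomized interactive protocols, with free broadcast and unlimited local computation. The same argument shows that minimizing the average of two convex quadratics to inverse polynomial accuracy takes $\Omega(d^2)$ bits. The main tool is a moment inequality for the minors of a random unitary matrix.
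\end{abstract}

\section{Introduction}

Compression makes the messages of a distributed algorithm shorter, and it usually makes them more numerous. Whether it pays off is therefore a question about the total number of bits.

Chraibi et al.~\cite{source} studied compression in a framework that covers gradient descent, gradient descent ascent and operator splitting. Each of $n$ nodes holds a $c$-Lipschitz map on $\R^d$, the average of these maps contracts at rate $1-\rho$, and the goal is to find its fixed point to accuracy $\eps$. With a compression operator of relative variance $\omega$, their variance reduced method needs $O((\omega+\frac1\rho+\frac{\omega c^2}{n\rho^2})\log\frac1\eps)$ iterations. With random sparsification and the best $\omega$, the nodes send about $d\min\{n/\rho,\,n+c^2/\rho^2\}\log\frac1\eps$ numbers.

Writing down the solution takes only $O(d\log\frac1\eps)$ bits. A claimed solution can also be verified with one vector per node. It is thus not clear that the communication has to grow polynomially with $1/\rho$. A protocol need not evaluate the maps at all: a node may send any function of its entire map. We show that this freedom does not help. The complexity is governed by the effective condition number
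\begin{equation}\label{eq:kappa}
\kappa\eqdef\frac1\rho\min\Big\{1,\frac c{\sqrt n}\Big\}.
\end{equation}

Our contributions are as follows.
\begin{itemize}
\item We prove that, at high accuracy, every randomized protocol sends
\[
\Omega\Big(nd\,\big(\log\tfrac1\eps+\min\{d,\ \kappa\log\tfrac1\eps\}\big)\Big)
\]
bits, even if the maps are affine. There is no span assumption, no restriction on the compression scheme, and no requirement that the dimension be large.
\item We match this bound up to logarithmic factors for all $n$, $d$, $c\geq2$ and $\rho$. When $c=O(\sqrt n)$ and $d\ge\kappa\log\frac1\eps+\log\log\frac1\eps$, we obtain the exact order $\Theta(d(n+\sqrt n\,c/\rho)\log\frac1\eps)$.
\item For minimizing the average of two quadratics with condition number $\chi$, we obtain the lower bound $\Omega(d\min\{d,\sqrt\chi\log\frac1\eps\})$. This closes, up to logarithms, the gap between $d$ and $d^2$ left by Tsitsiklis and Luo~\cite{TL}.
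\end{itemize}

\subsection{Related Work}

\textbf{Methods with Compression}. Iterate compression was analyzed in~\cite{GDCI,source}. Compressing the difference from a stored vector goes back to~\cite{DIANA}. For $\mu$-strongly monotone, $L$-Lipschitz variational inequalities, the method MASHA1 of Beznosikov et al.~\cite{MASHA} sends $O(d(n+\sqrt nL/\mu)\log\frac1\eps)$ numbers, and its authors conjectured that this saving cannot be improved. It builds on the variance reduced extragradient method of~\cite{AM}. Our upper bounds adapt these ideas and the classical cutting plane approach~\cite{STW} to a strict count of bits. The main novelty of this paper is the lower bound.

\textbf{Lower Bounds}. The lower bounds that we know to grow polynomially with the condition number restrict the algorithm. They assume that iterates stay in certain spans or coordinate subspaces~\cite{AS,HHY}, or that the data are accessed by matrix-vector products~\cite{BHSW}. Bounds quadratic in $d$ are known for oracles that return single bits of first-order information~\cite{BKM}. For unrestricted protocols and approximate solutions, the known bounds are linear in $d$ per node, up to logarithms~\cite{TL,AK,Ghadiri}. Tsitsiklis and Luo obtained a quadratic bound only for a restricted class of protocols. Unrestricted quadratic bounds are known for exact problems, such as solving linear systems~\cite{VWW} or testing singularity over a finite field~\cite{SW}.

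\textbf{Techniques}. Our proof exhibits a function that correlates with the answer but not with the transcript, as in the generalized discrepancy method~\cite{Sherstov}. Passing from moment bounds to bounds on conditional expectations is the idea behind level-$k$ inequalities~\cite{KKL}. Versions for the sphere and for compact groups appear in~\cite{KR,EKLM}, and \cite{EKLM} also compares Haar and Gaussian matrices through Gram--Schmidt. General hypercontractivity loses a factor $m^{\Theta(k)}$ in the $L^{2m}$ norm at degree $k$, which is too much here. Our bound for minors uses the duality that also underlies moment formulas for characteristic polynomials~\cite{BG}. The step from two nodes to $n$ nodes is related to the strong data processing inequalities of distributed estimation~\cite{BGMNW}, although our inputs are not conditionally independent.

Section~\ref{sec:back} defines the problem and the protocols. Section~\ref{sec:two} treats two nodes and explains the main idea. Section~\ref{sec:many} treats any number of nodes and gives the matching algorithms. The appendix contains the proofs.

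\section{Background}\label{sec:back}

\subsection{Distributed fixed point}

There are $n\ge2$ nodes, and node $i$ holds a map $\cT_i:\R^d\to\R^d$. We look for the fixed point $x^\star$ of $\cT\eqdef\frac1n\sum_i\cT_i$. Norms of vectors are Euclidean and logarithms are natural. Throughout, $0<\rho\le\frac12$ and $c\ge2$.

\begin{assumption}\label{asm:contr}
For all $x,y\in\R^d$ we have $\norm{\cT(x)-\cT(y)}\le(1-\rho)\norm{x-y}$. Moreover, $\norm{x^\star}\le1$.
\end{assumption}

\begin{assumption}\label{asm:lip}
There are numbers $c_i$ with $\frac1n\sum_ic_i^2\le c^2$ such that $\cT_i$ is $c_i$-Lipschitz and $\norm{\cT_i(0)}\le c_i$.
\end{assumption}

The bounds on $x^\star$ and $\cT_i(0)$ fix the scale. Such maps satisfy the assumptions of~\cite{source} with no stochastic noise, so our lower bound applies to that setting.

\subsection{Communication protocols}

A \emph{deterministic protocol of length $C$} is a binary tree of depth at most $C$. Each internal vertex names a node and a measurable Boolean function of that node's input. The node announces the value of this function, which selects the next vertex. The leaf reached is the \emph{transcript} $\Pi$, and it determines the output. A \emph{randomized protocol} draws such a tree using shared randomness.

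This model contains the master-worker setting in which only the bits sent to the master are counted. Indeed, the master has no input, so whatever it broadcasts is a function of the earlier bits and the randomness.

We write $\Bits=\Bits(n,d,c,\rho,\eps)$ for the least length of a randomized protocol whose output satisfies
\begin{equation}\label{eq:goal}
\E\norm{\hat x-x^\star}^2\le\eps^2
\end{equation}
whenever Assumptions~\ref{asm:contr} and~\ref{asm:lip} hold. By projecting, we may assume $\norm{\hat x}\le1$. All constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

\section{Results in the case $n=2$}\label{sec:two}

Let the two nodes hold independent Haar distributed unitary matrices $U,V\in\C^{p\times p}$. Fix a unit vector $b\in\C^p$ and a function $\psi(\zeta)=\sum_{l\in\mathbb Z}\psi_l\zeta^l$ on the unit circle with $\sum_l|\psi_l|<\infty$. The nodes wish to compute the single number
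\[
s\eqdef b^*\psi(UV)\,b .
\]
By exchanging $O(k)$ vectors they can compute the terms of degree at most $k$. Our first theorem says that the term of degree $k$ cannot be obtained more cheaply in any other way.

\begin{theorem}\label{thm:coef2}
Let $p\ge200$ and $1\le k\le p/100$. Every randomized protocol of length $C$ with output $|\hat s|\le1$ satisfies
\[
\big(\E|\hat s-s|^2\big)^{1/2}\ \ge\ \frac{|\psi_k|}{p}-0.9^k\exp\Big(\frac{200\,C}{p}\Big).
\]
\end{theorem}

The proof tests $s$ and $\hat s$ against $e_k(UV)$, the sum of the principal $k\times k$ minors of $UV$. The correlation with $s$ has modulus exactly $|\psi_k|/p$. On the other hand, $e_k(UV)$ is the inner product of the minors of $U$ with those of $V$, and the two matrices remain independent given the transcript. We show that the conditional means of \emph{all} the $k\times k$ minors have an exponentially small sum of squares until $\Omega(kp)$ bits have been sent.

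The fixed point of an affine contraction is given by a resolvent, whose coefficients $\psi_k$ decay like $e^{-O(\rho k)}$. This leads to the following bound.

\begin{theorem}\label{thm:fp2}
If $n=2$ and $\eps\le(20d)^{-4}$, then $\Bits=\Omega\big(d\min\{d,\ \frac1\rho\log\frac1\eps\}\big)$.
\end{theorem}

The plain iteration $x^{t+1}=\cT(x^t)$ exchanges $O(\frac1\rho\log\frac1\eps)$ vectors. As long as this number is below $d$, no protocol for two nodes can beat a constant number of bits per coordinate of these vectors.

\subsection{Examples}

\subsubsection*{Strongly Convex Minimization}

Theorem~\ref{thm:coef2} is not limited to resolvents. Applied to the Poisson kernel, it gives the following.

\begin{corollary}\label{cor:convex}
Let $d$ and $\chi$ exceed an absolute constant and let $\eps\le d^{-4}$. Two nodes hold strongly convex quadratics $f_1,f_2$ on $\R^d$, each with condition number at most $\chi$, and the minimizer $x^\star$ of $\frac12(f_1+f_2)$ lies in the unit ball. Every randomized protocol that achieves~\eqref{eq:goal} for all such pairs has length $\Omega\big(d\min\{d,\sqrt\chi\log\frac1\eps\}\big)$.
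\end{corollary}

Up to logarithms, the two terms are the costs of a cutting plane method and of accelerated gradient descent.

\subsubsection*{Convex Minimization}

Take $\chi=(2d+1)^2$ and $\eps=d^{-4}$. The quadratics in the proof of Corollary~\ref{cor:convex} are then $3$-Lipschitz on the unit ball and $\frac1{4d^2}$-strongly convex. Hence minimizing the average of two $3$-Lipschitz convex functions over the unit ball, with expected suboptimality $d^{-11}$, requires $\Omega(d^2)$ bits.

\section{The case $n>2$}\label{sec:many}

With more nodes, we split each matrix among a group of $g\ge1$ nodes. Let $G_1,\dots,G_g$ be independent $p\times p$ matrices whose entries have independent $\mathcal N(0,1)$ real and imaginary parts, and let $\bar G$ be their average. Node $i$ of the first group receives the \emph{share}
\begin{equation}\label{eq:shares}
X_i\eqdef U+\sqrt{24g/p}\;(G_i-\bar G).
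\end{equation}
A second group receives shares of $V$, built independently in the same way. The shares average exactly to $U$ and to $V$, and their operator norms are of order $\sqrt g$. Nevertheless, splitting multiplies the cost by $g$.

\begin{theorem}\label{thm:coefn}
If $2g$ nodes hold these shares, then Theorem~\ref{thm:coef2} holds with $\exp(200C/(gp))$ in place of $\exp(200C/p)$.
\end{theorem}

To satisfy Assumption~\ref{asm:lip}, the shares must be scaled by about $\min\{1,c/\sqrt n\}$. This explains the definition~\eqref{eq:kappa} of $\kappa$ and gives our main result.

\begin{theorem}\label{thm:main}
For all $n\ge2$, $d\ge1$ and $\eps\le(10nd)^{-4}$,
\[
\Bits=\Omega\Big(nd\,\big(\log\tfrac1\eps+\min\{d,\ \kappa\log\tfrac1\eps\}\big)\Big).
\]
The bound already holds for affine maps.
\end{theorem}

We now turn to upper bounds. We use the following variant of the quantizer of~\cite{QSGD}, with a parameter $\xi>0$. Given $v\in\R^d$, let $r$ be the smallest number of the form $2^j\xi$, $j\ge0$, with $r\ge\norm v$. Round each coordinate of $v$ independently and without bias to one of the two nearest multiples of $r/(3\sqrt d)$. The result $\cC(v)$ satisfies
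\begin{equation}\label{eq:comp}
\E\,\cC(v)=v,\qquad \E\norm{\cC(v)-v}^2\le r^2/36\le\tfrac18\norm v^2+\xi^2 .
\end{equation}
It is described by $j$ and an integer vector of $\ell_1$ norm at most $4d$. There are at most $2^{6d}$ such vectors.

\begin{algorithm}[H]
\caption{Anchored Fixed Point Method with Compressed Differences}\label{alg}
\begin{algorithmic}
\State {\bf Initialization}: $x^0=w^0=h_1^0=\dots=h_n^0=0$, \ $\alpha=1/n$, \ $\gamma=1/(20(1+c)\sqrt n)$
\For{$t=0,1,2,\ldots$}
\State $y^t=(1-\alpha)x^t+\alpha w^t-\frac\gamma n\sum_jh_j^t$
\State A uniformly random node $i$ sends $\delta^t=\cC\big(y^t-\cT_i(y^t)-h_i^t\big)$
\State $h_i^{t+1}=h_i^t+\delta^t$, and $h_j^{t+1}=h_j^t$ for $j\ne i$
\State $x^{t+1}=y^t-\gamma\delta^t$, \quad $w^{t+1}=(1-\alpha)w^t+\alpha x^t$
\EndFor
\end{algorithmic}
\end{algorithm}

The vectors $h_i^t$ play the same role as in~\cite{DIANA,source}. The pull towards the anchor $w^t$ is taken from~\cite{AM,MASHA}.

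\begin{theorem}\label{thm:upper}
Let $\eps\le\frac12$ and $\ell\eqdef\log\frac{nc}{\rho\eps}$. Algorithm~\ref{alg} gives
\begin{equation}\label{eq:up1}
\Bits=O\Big((d+\log\ell)\Big(n+\frac{\sqrt n\,c}\rho\Big)\log\frac1\eps\Big).
\end{equation}
The plain iteration and the center of gravity method give
\begin{equation}\label{eq:up2}
\Bits=O\big(nd\min\{1/\rho,\ d\}\,\ell^2\big).
\end{equation}
\end{theorem}

Together, Theorems~\ref{thm:main} and~\ref{thm:upper} determine the complexity.

\begin{corollary}\label{cor:tight}
Let $\eps\le(10nd)^{-4}$. Up to a factor $O(\ell^2)$, the complexity $\Bits$ equals
\[
nd\cdot\min\Big\{1+\frac c{\sqrt n\,\rho},\ \frac1\rho,\ d\Big\}.
\]
If in addition $c\le2\sqrt n$ and $d\ge\kappa\log\frac1\eps+\log\log\frac1\eps$, then
\[
\Bits=\Theta\Big(d\Big(n+\frac{\sqrt n\,c}\rho\Big)\log\frac1\eps\Big).
\]
\end{corollary}

For the second statement, note that its hypotheses give $c/\rho\le2\sqrt n\,\kappa\le1/\eps$, so that $\log\ell=O(d)$. Outside this range we do not determine the logarithmic factors.

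\subsection{Examples}

\subsubsection*{Distributed Variational Inequalities}

Let $L\ge6\mu$, and take $c=2$ and $\rho=3\mu/L$. The operators $\frac L3(I-\cT_i)$ have a $\mu$-strongly monotone average, and the root mean square of their Lipschitz constants is at most $L$. By Theorem~\ref{thm:main}, finding the zero of the average at high accuracy takes $\Omega(d(n+\sqrt nL/\mu)\log\frac1\eps)$ bits whenever $d\ge\frac L{\sqrt n\mu}\log\frac1\eps$. In this range, the factor $\sqrt n$ that MASHA1 saves over the extragradient method is therefore the best possible, up to the number of bits per transmitted coordinate. This confirms the conjecture of~\cite{MASHA} at the best compression level.

\subsubsection*{Constant Accuracy}

High accuracy and the mean square criterion are not the source of the dependence on $\kappa$.

\begin{corollary}\label{cor:const}
Suppose that a randomized protocol of length $C$ achieves $\norm{\hat x-x^\star}\le\frac1{25}$ with probability at least $\frac23$ whenever Assumptions~\ref{asm:contr} and~\ref{asm:lip} hold. Then $C+nd=\Omega\big(nd\min\{d,\kappa\}/\log^2(ndc/\rho)\big)$.
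\end{corollary}

\begin{thebibliography}{99}\small
\bibitem{AM} A. Alacaoglu and Y. Malitsky. Stochastic variance reduction for variational inequality methods. \emph{COLT}, 2022.
\bibitem{QSGD} D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovi\'c. QSGD: Communication-efficient SGD via gradient quantization and encoding. \emph{NeurIPS}, 2017.
\bibitem{AK} D. Alistarh and J. H. Korhonen. Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222.
\bibitem{AS} Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. \emph{NeurIPS}, 2015.
\bibitem{BKM} A. Basu, P. Kerger, and M. Molinaro. Tight lower bounds for binary first-order oracles for convex optimization. arXiv:2511.02082.
\bibitem{MASHA} A. Beznosikov, P. Richt\'arik, M. Diskin, M. Ryabinin, and A. Gasnikov. Distributed methods with compressed communication for solving variational inequalities, with theoretical guarantees. \emph{NeurIPS}, 2022.
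\bibitem{BGMNW} M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. \emph{STOC}, 2016.
\bibitem{BHSW} M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. \emph{COLT}, 2020.
\bibitem{BG} D. Bump and A. Gamburd. On the averages of characteristic polynomials from classical groups. \emph{Comm. Math. Phys.}, 265, 2006.
\bibitem{CCE} E. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities. \emph{Geom. Funct. Anal.}, 19, 2009.
\bibitem{source} S. Chraibi, A. Khaled, D. Kovalev, P. Richt\'arik, A. Salim, and M. Tak\'a\v c. Distributed fixed point methods with compressed iterates. arXiv:1912.09925.
\bibitem{EKLM} D. Ellis, G. Kindler, N. Lifshitz, and D. Minzer. Product mixing in compact Lie groups. \emph{STOC}, 2024.
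\bibitem{FH} W. Fulton and J. Harris. \emph{Representation Theory: A First Course}. Springer, 1991.
\bibitem{Ghadiri} M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, and G. Ye. Improving the bit complexity of communication for distributed convex optimization. arXiv:2403.19146.
\bibitem{Grunbaum} B. Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific J. Math.}, 10, 1960.
\bibitem{HHY} Y. He, X. Huang, and K. Yuan. Unbiased compression saves communication in distributed optimization: When and how much? \emph{NeurIPS}, 2023.
\bibitem{Jucys} A.-A. A. Jucys. Symmetric polynomials and the center of the symmetric group ring. \emph{Rep. Math. Phys.}, 5, 1974.
\bibitem{KKL} J. Kahn, G. Kalai, and N. Linial. The influence of variables on Boolean functions. \emph{FOCS}, 1988.
\bibitem{GDCI} A. Khaled and P. Richt\'arik. Gradient descent with compressed iterates. arXiv:1909.04716.
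\bibitem{KR} B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. \emph{STOC}, 2011.
\bibitem{Lehec} J. Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 49, 2013.
\bibitem{MM} E. Meckes and M. Meckes. Spectral measures of powers of random matrices. \emph{Electron. Commun. Probab.}, 18, 2013.
\bibitem{DIANA} K. Mishchenko, E. Gorbunov, M. Tak\'a\v c, and P. Richt\'arik. Distributed learning with compressed gradient differences. arXiv:1901.09269.
\bibitem{OV} F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.}, 173, 2000.
\bibitem{Sherstov} A. A. Sherstov. The pattern matrix method. \emph{SIAM J. Comput.}, 40, 2011.
\bibitem{STW} K. Sikorski, C. W. Tsay, and H. Wo\'zniakowski. An ellipsoid algorithm for the computation of fixed points. \emph{J. Complexity}, 9, 1993.
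\bibitem{SW} X. Sun and C. Wang. Randomized communication complexity for linear algebra problems over finite fields. \emph{STACS}, 2012.
\bibitem{Tal} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6, 1996.
\bibitem{TL} J. N. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. \emph{J. Complexity}, 3, 1987.
\bibitem{VWW} S. Vempala, R. Wang, and D. P. Woodruff. The communication complexity of optimization. \emph{SODA}, 2020.
\end{thebibliography}

\newpage
\appendix
\part*{Appendix}

\section{Basic Facts}

\paragraph{Minors.} For a $p\times p$ matrix $A$, let $\wedge^kA$ be its action on $\wedge^k\C^p$, that is, the matrix of its $k\times k$ minors. Then $\wedge^k(AB)=(\wedge^kA)(\wedge^kB)$ and $e_k(A)=\tr\wedge^kA$. If $Q$ is Haar unitary, $1\le k\le p$ and $l\in\mathbb Z$, then
\begin{equation}\label{eq:char}
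\E|e_k(Q)|^2=1,\qquad \E\big[\tr(Q^l)\,\overline{e_k(Q)}\big]=(-1)^{k-1}\mathbf 1_{l=k}.
\end{equation}
For $l\ne k$, multiply $Q$ by a random phase. The rest follows from the orthonormality of irreducible characters: $e_k$ is the character of shape $(1^k)$, and $\tr Q^k$ is the alternating sum of the characters of hook shapes $(k-j,1^j)$; see~\cite{FH}.

\paragraph{Permutations.} Let $\mathrm{cyc}(\sigma)$ be the number of cycles of $\sigma\in S_M$. On the irreducible representation with Young diagram $\lambda$, the element $\sum_\sigma x^{\mathrm{cyc}(\sigma)}\sigma$ acts as the scalar
\begin{equation}\label{eq:content}
\prod_{(i,j)\in\lambda}(x+j-i),
\end{equation}
where $i$ is the row and $j$ the column of a box~\cite{Jucys}. Only diagrams with at most $p$ rows occur in $(\C^p)^{\otimes M}$~\cite{FH}.

\paragraph{Entropy.} We write $\mathrm D$ for relative entropy and $W_2$ for the quadratic Wasserstein distance. A law $\mu$ on a Euclidean space satisfies $T_2(\tau)$ if $W_2(\nu,\mu)^2\le2\tau\KL\nu\mu$ for every law $\nu$. The law $\mathcal N(0,\tau I)$ satisfies $T_2(\tau)$~\cite{Tal}. The Haar measure on $p\times p$ unitary matrices satisfies $T_2(6/p)$ for the Frobenius norm, by the logarithmic Sobolev inequality of~\cite{MM} and the theorem of Otto and Villani~\cite{OV}.

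We also need the entropic Brascamp--Lieb inequality~\cite{CCE,Lehec}. Let $B_i$ be linear maps between Euclidean spaces with $B_iB_i^*=I$ and $v\sum_iB_i^*B_i=I$ for some $v>0$. Writing $\mathcal N$ for the standard Gaussian law on each space, every random vector $Z$ satisfies
\begin{equation}\label{eq:BL}
v\sum_i\KL{\Law(B_iZ)}{\mathcal N}\le\KL{\Law(Z)}{\mathcal N}.
\end{equation}

\section{Proof of Theorem~\ref{thm:coefn}}

Theorem~\ref{thm:coef2} is the case $g=1$, so it needs no separate proof. We first bound high moments of linear combinations of minors. In the next two lemmas, $\phi(A)\eqdef\tr(\Phi^*\wedge^kA)$, where $\Phi$ is any operator on $\wedge^k\C^p$ with $\norm\Phi_F=1$.

\begin{lemma}\label{lem:gauss}
Let $G$ be a $p\times p$ matrix of independent standard complex Gaussians, with $\E|G_{ij}|^2=1$. For all integers $1\le k\le p$ and $m\ge1$,
\[
\E|\phi(G)|^{2m}\le\Lambda^{km},\qquad\text{where }\ \Lambda\eqdef\prod_{i=1}^{p}(m+i-1)^{1/p}.
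\]
\end{lemma}

\begin{proof}
Put $M=km$. We work in $(\C^p\otimes\C^m)^{\otimes M}=(\C^p)^{\otimes M}\otimes(\C^m)^{\otimes M}$. Let $R_\sigma$ and $R'_\sigma$ be the actions of $\sigma\in S_M$ on the two factors, and let $\tr_2$ be the partial trace over the second factor. The orthogonal projection onto $\wedge^M(\C^p\otimes\C^m)$ is
\[
P=\frac1{M!}\sum_\sigma\mathrm{sgn}(\sigma)\,R_\sigma\otimes R'_\sigma .
\]
View $\C^p\otimes\C^m$ as a direct sum of $m$ copies of $\C^p$. The wedge products that take $k$ vectors from each copy span a subspace isometric to $(\wedge^k\C^p)^{\otimes m}$. On it, $(G\otimes I)^{\otimes M}$ acts as $(\wedge^kG)^{\otimes m}$. Let $\Psi$ equal $\Phi^{\otimes m}$ on this subspace and zero on its orthogonal complement. Then $\Psi=P\Psi P$, $\norm\Psi_F=1$, and
\[
\phi(G)^m=\tr\big(\Psi^*(G^{\otimes M}\otimes I)\big)=\tr\big(Y^*G^{\otimes M}\big),\qquad Y\eqdef\tr_2\Psi .
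\]
The operator $\Psi$ commutes with every $R_\sigma\otimes R'_\sigma$, so $Y$ commutes with every $R_\sigma$. Wick's formula therefore gives
\begin{equation}\label{eq:wick}
\E|\phi(G)|^{2m}=\sum_\sigma\tr\big(Y^*R_\sigma YR_\sigma^{-1}\big)=M!\norm Y_F^2 .
\end{equation}
By the Cauchy--Schwarz inequality,
\[
\norm Y_F^2=\tr\big((Y^*\otimes I)P\Psi\big)\le\norm{P(Y\otimes I)}_F=\big(\tr(YY^*\tr_2P)\big)^{1/2}\le\norm Y_F\norm{\tr_2P}_{\rm op}^{1/2}.
\]
Hence \eqref{eq:wick} is at most the operator norm of
\[
M!\,\tr_2P=\sum_\sigma\mathrm{sgn}(\sigma)\,m^{\mathrm{cyc}(\sigma)}R_\sigma=(-1)^M\sum_\sigma(-m)^{\mathrm{cyc}(\sigma)}R_\sigma .
\]
By~\eqref{eq:content}, its eigenvalues are $\prod_{(i,j)\in\lambda}(m+i-j)$, where $\lambda$ has $M$ boxes and at most $p$ rows. If $\lambda$ has more than $m$ columns, the box $(1,m+1)$ makes the product vanish. Otherwise all factors are positive, and a column of length $l\le p$ contributes at most $\prod_{i\le l}(m+i-1)\le\Lambda^l$. The column lengths sum to $M$.
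\end{proof}

For $m$ much smaller than $p$, the number $\Lambda$ is close to $p/e$. The gain of the factor $e$ is large enough to survive the passage to unitary matrices.

\begin{lemma}\label{lem:haar}
If $U$ is Haar unitary and $1\le k,m\le p/100$, then $\big(\E|\phi(U)|^{2m}\big)^{1/m}\le0.9^k$.
\end{lemma}

\begin{proof}
Gram--Schmidt gives $G=UR$, where $U$ is Haar and independent of the upper triangular matrix $R$. The entries of $R$ are independent. Those above the diagonal are centered, and the squares of the diagonal entries have Gamma laws of shapes $p,p-1,\dots,1$. Thus $D\eqdef\E R$ is diagonal, with entries
\[
r_j=\frac{\Gamma(j+\frac12)}{\Gamma(j)}\ge\sqrt{j-\tfrac12}\ge\int_{j-1}^j\sqrt t\,dt,\qquad 1\le j\le p .
\]
The two inequalities use the log-convexity of $\Gamma$ and the concavity of the square root. Minors are multilinear in the entries, so $\E\wedge^kR=\wedge^kD$ and $\E[\phi(G)\mid U]=\phi(UD)$. By Jensen's inequality, $\norm{\phi(UD)}_{L^{2m}}\le\norm{\phi(G)}_{L^{2m}}$.

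For a permutation matrix $W$, the same argument applied to $GW^{-1}=(UW^{-1})(WRW^{-1})$ gives this bound with $WDW^{-1}$ in place of $D$. The average of $\wedge^k(WDW^{-1})$ over $W$ is $aI$, where $a$ is the expected product of $k$ of the numbers $r_j$ drawn without replacement. The triangle inequality gives $a\norm{\phi(U)}_{L^{2m}}\le\norm{\phi(G)}_{L^{2m}}$.

Any $l$ of the numbers $r_j$ have mean at least $\frac23\sqrt l$. Conditioning on the successive draws, we get $a^2\ge(\frac49(p-k))^k\ge(0.44\,p)^k$. Also,
\[
\Lambda\le p\exp\int_0^1\log(0.01+t)\,dt\le0.39\,p .
\]
Lemma~\ref{lem:gauss} and the inequality $0.39/0.44<0.9$ finish the proof.
\end{proof}

Next we show that $C$ bits about the shares of a vector reveal only $O(C/g)$ bits about the vector itself. We need this in the form of an exponential moment.

\begin{lemma}\label{lem:share}
Let $\Theta$ have a law $\mu$ that satisfies $T_2(\tau)$. Let $G_1,\dots,G_g$ be standard Gaussian vectors in the same space, independent of each other and of $\Theta$. Node $i$ holds $X_i=\Theta+\sqrt{4g\tau}\,Z_i$, where $Z_i=G_i-\bar G$. For a deterministic protocol of length $C$, let $q_\pi$ be the density of $\Law(\Theta\mid\Pi=\pi)$ with respect to $\mu$. Then
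\[
\E\big[q_\Pi(\Theta)^{3/4}\big]\le2^{C/g}.
\]
\end{lemma}

\begin{proof}
Let $\mathbb P$ be the law of $(\Theta,Z)$. Let $\nu$ be the law whose density with respect to $\mathbb P$ is proportional to $q_\Pi(\Theta)^{3/4}$. This density is bounded, so all the entropies below are finite. Let $\nu^\pi$ be $\nu$ conditioned on $\Pi=\pi$, and define
\[
I_\pi\eqdef\KL{\nu^\pi_\Theta}{\mu},\qquad J_\pi\eqdef\E_{\nu^\pi}\KL{\nu^\pi_{Z\mid\Theta}}{\mathbb P_Z}.
\]
Let $I$ and $J$ be their averages under $\nu$. Put $K=\KL\nu{\mathbb P}$, and let $H\le C\log2$ be the entropy of $\Pi$ under $\nu$. Since $\Pi$ is a function of $(\Theta,Z)$, the chain rule gives
\begin{equation}\label{eq:chain}
I+J=\sum_\pi\nu(\pi)\KL{\nu^\pi}{\mathbb P}=K+H .
\end{equation}
With $v=1-1/g$, we claim that
\begin{equation}\label{eq:claim}
vH\le J+I/4 .
\end{equation}
This is trivial for $g=1$, so let $g\ge2$.

Given the earlier bits, each bit of the transcript is a function of one of the $X_i$. Its conditional entropy is therefore at most the sum over $i$ of its conditional mutual informations with $X_i$. Summing over the bits,
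\begin{equation}\label{eq:board}
H\le\sum_i\mathrm I_\nu(X_i;\Pi)\le\sum_\pi\nu(\pi)\sum_i\KL{\nu^\pi_{X_i}}{\mathbb P_{X_i}} .
\end{equation}
Fix $\pi$ and let $(\Theta,Z)\sim\nu^\pi$. Choose $\Theta'\sim\mu$, conditionally independent of $Z$ given $\Theta$, with $\E\norm{\Theta'-\Theta}^2\le2\tau I_\pi$. Put $\Delta=(\Theta'-\Theta)/\sqrt{4g\tau}$. The law $\mathbb P_{X_i}$ is the mixture of the laws $\mathcal N(\Theta',4g\tau vI)$. Conditioning on $(\Theta,\Theta')$ and using the joint convexity of relative entropy, we get
\begin{align*}
\KL{\nu^\pi_{X_i}}{\mathbb P_{X_i}}&\le\E\,\KL{\nu^\pi_{Z_i\mid\Theta}}{\mathcal N(\Delta,vI)}\\
&=\E\,\KL{\nu^\pi_{Z_i\mid\Theta}}{\mathcal N(0,vI)}+\frac{\E\norm\Delta^2-2\E\langle\Delta,Z_i\rangle}{2v}.
\end{align*}
Multiply by $v$ and sum over $i$. The inner products cancel because $\sum_iZ_i=0$. The squared norms contribute $\frac g2\E\norm\Delta^2\le I_\pi/4$. For the remaining terms, note that $\mathbb P_Z$ is the standard Gaussian law on the subspace $\{\sum_iz_i=0\}$. On this subspace the maps $B_iz=z_i/\sqrt v$ satisfy the hypotheses of~\eqref{eq:BL}, so these terms contribute at most $J_\pi$. With~\eqref{eq:board}, this proves~\eqref{eq:claim}.

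Equations \eqref{eq:chain} and \eqref{eq:claim} give $\frac34I\le K+H/g$. Each $q_\pi$ is a probability density with respect to $\mu$, so $\E_\nu\log q_\Pi(\Theta)\le I$. By the definition of $\nu$,
\[
\log\E\big[q_\Pi(\Theta)^{3/4}\big]=\tfrac34\E_\nu\log q_\Pi(\Theta)-K\le H/g .\qedhere
\]
\end{proof}

We can now prove Theorem~\ref{thm:coefn}. It suffices to treat deterministic protocols. The inputs that lead to a given transcript form a product set, and the inputs of the two groups are independent. Hence the two groups, and in particular $U$ and $V$, are independent given $\Pi$.

Let $\mu$ be the Haar measure, and let $q_\pi$ be the density of $U$ given $\Pi=\pi$. This density does not change if we also condition on the inputs of the second group. Once those inputs are fixed, Lemma~\ref{lem:share} applies to the shares~\eqref{eq:shares} with $\tau=6/p$. Averaging, we find that $m_\pi\eqdef\E[q_\pi(U)^{3/4}\mid\Pi=\pi]$ satisfies $\E\,m_\Pi\le2^{C/g}$.

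Let $A_\pi=\E[\wedge^kU\mid\Pi=\pi]$ and $m=\lfloor p/100\rfloor\ge\max\{2,p/200\}$. Choose $\Phi$ with $\norm\Phi_F=1$ and $\tr(\Phi^*A_\pi)=\norm{A_\pi}_F$. H\"older's inequality, Lemma~\ref{lem:haar} and Jensen's inequality give
\[
\norm{A_\pi}_F=\int\phi\,q_\pi\,d\mu\le0.9^{k/2}\Big(\E\big[q_\pi(U)^{\frac1{2m-1}}\mid\Pi=\pi\big]\Big)^{\frac{2m-1}{2m}}\le0.9^{k/2}\,m_\pi^{2/(3m)} .
\]
Applying Jensen's inequality once more,
\[
\E\norm{A_\Pi}_F^2\le0.9^k\,2^{4C/(3gm)}\le0.9^k\exp\Big(\frac{200C}{gp}\Big).
\]
The same bound holds for $A'_\Pi=\E[\wedge^kV\mid\Pi]$. By conditional independence, $\E[e_k(UV)\mid\Pi]=\tr(A_\Pi A'_\Pi)$. Since $\hat s$ is a function of $\Pi$ and $|\hat s|\le1$,
\begin{equation}\label{eq:small}
\big|\E[\hat s\,\overline{e_k(UV)}]\big|\le\E\big[\norm{A_\Pi}_F\norm{A'_\Pi}_F\big]\le0.9^k\exp\Big(\frac{200C}{gp}\Big).
\end{equation}
The matrix $Q=UV$ is Haar, and $e_k$ is invariant under conjugation. So $\E[b^*Q^lb\;\overline{e_k(Q)}]$ does not depend on the unit vector $b$. Averaging over an orthonormal basis and using~\eqref{eq:char}, we get $|\E[s\,\overline{e_k(Q)}]|=|\psi_k|/p$. Finally, $|\E[(s-\hat s)\overline{e_k(Q)}]|\le(\E|s-\hat s|^2)^{1/2}$ by~\eqref{eq:char}. Together with~\eqref{eq:small}, this proves the theorem. \qed

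\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Theorem~\ref{thm:fp2} follows by taking $n=2$, for which $\kappa=1/\rho$. We first choose the degree in Theorem~\ref{thm:coefn}.

\begin{lemma}\label{lem:choose}
There is an absolute constant $d_0\ge800$ with the following property. Let $d\ge d_0$, $p=\lfloor d/4\rfloor$, $200\le N\le d$ and $\eps\le d^{-4}$. Suppose that $|\psi_k|\ge e^{-2k/N}/(2N+1)$ for all $k\ge1$. If a protocol as in Theorem~\ref{thm:coefn} satisfies $(\E|\hat s-s|^2)^{1/2}\le\eps+3e^{-p}$, then $C=\Omega(gd\min\{d,N\log\frac1\eps\})$.
\end{lemma}

\begin{proof}
Take $k=\lfloor\min\{\frac p{100},\frac N8\log\frac1\eps\}\rfloor$ and $\eta=e^{-2k/N}/d^2$, so that $|\psi_k|/p\ge\eta$. Since $e^{-2k/N}\ge\eps^{1/4}$, we have $\eps\le\eta/d\le\eta/4$. If $d_0$ is large, we also have $3e^{-p}\le\eta/4$ and $k\ge99\log d$. Theorem~\ref{thm:coefn} then gives $0.9^k\exp(200C/(gp))\ge\eta/2$. Therefore
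\[
\frac{200C}{gp}\ge0.1k-0.01k-\log(2d^2)\ge0.05k .\qedhere
\]
\end{proof}

\paragraph{The first term.} We show that $\Bits=\Omega(nd\log\frac1\eps)$. Use Lemma~\ref{lem:share} with $g=n$, $\mu=\mathcal N(0,\tau I_d)$ and $\tau=1/(100nd)$. Let $\cT_i$ be the constant map with value $X_i$, so that $x^\star=\Theta$.

We have $\E\frac1n\sum_i\norm{X_i}^2\le\frac1{20}$. With probability at least $0.95$ this average is at most $1$, and then both assumptions hold. By~\eqref{eq:goal} and Markov's inequality, we can fix the randomness of a protocol of length $C$ so that $\norm{\hat x-\Theta}\le2\eps$ with probability at least $\frac12$.

A ball of radius $2\eps$ has volume at most $(8\pi e\eps^2/d)^{d/2}$. Its $\mu$-measure is thus at most $(400en\eps^2)^{d/2}\le\eps^{d/2}$. By H\"older's inequality and Lemma~\ref{lem:share},
\[
\frac12\le\sum_\pi\mathbb P(\pi)\int_{\norm{\theta-\hat x(\pi)}\le2\eps}q_\pi\,d\mu\le\big(2^{C/n}\big)^{4/7}\big(\eps^{d/2}\big)^{3/7}.
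\]
Since $\eps\le20^{-4}$, this gives $C=\Omega(nd\log\frac1\eps)$.

\paragraph{The second term.} If $d<d_0$ or $\kappa<126\cdot200$, the first term already proves the theorem. Otherwise, put
\[
p=\lfloor d/4\rfloor,\qquad g=\lfloor n/2\rfloor,\qquad N=\min\{\kappa/126,\,d\},\qquad\beta=N\rho,\qquad z=\frac N{N+1}.
\]
We identify $\C^p\times\C^p$ with a subspace of $\R^d$ and write its points as $x=(u,v)$. Maps on this subspace are extended to $\R^d$ by orthogonal projection. Let $\bar b=(b,0)$, distribute the shares~\eqref{eq:shares}, and define
\[
\cT_i(x)=(1-\rho-\beta)x+\rho\bar b+\frac{n\beta}g\cdot
\begin{cases}(X_iv,\,0)&\text{in the first group},\\ (0,\,X_iu)&\text{in the second group},\\ 0&\text{for the remaining node, if $n$ is odd}.\end{cases}
\]
The average is $\cT(x)=(1-\rho-\beta)x+\beta Sx+\rho\bar b$, where $S(u,v)=(Uv,Vu)$ is unitary. Since $\rho+\beta\le1$, it is a $(1-\rho)$-contraction. Its fixed point is
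\[
x^\star=(1-z)\sum_{l\ge0}z^lS^l\bar b ,
\]
which lies in the unit ball. Thus Assumption~\ref{asm:contr} holds. We have $S^{2l}\bar b=((UV)^lb,0)$, while odd powers of $S$ map $\bar b$ into the second block. So $\bar b^*x^\star=b^*\psi(UV)b$, where $\psi_l=(1-z)z^{2l}\ge e^{-2l/N}/(N+1)$ for $l\ge0$ and $\psi_l=0$ for $l<0$.

We next check Assumption~\ref{asm:lip}. A real standard Gaussian $p\times p$ matrix has expected operator norm at most $2\sqrt p$. With the Gaussian Poincar\'e inequality, this gives $\E\norm{G_i-\bar G}_{\rm op}^2\le16p+1\le25p$. The quantity $(\frac1g\sum_i\norm{G_i-\bar G}_{\rm op}^2)^{1/2}$ is a $1$-Lipschitz function of the Gaussian entries. By Gaussian concentration, it exceeds $7\sqrt p$ with probability at most $e^{-2p}$.

Outside an event of probability $2e^{-2p}$, the root mean square of $\norm{X_i}_{\rm op}$ is therefore at most $36\sqrt g$ in both groups. Take $c_i=1+\frac{n\beta}g\norm{X_i}_{\rm op}$, and $c_i=1$ for the remaining node. Then $\norm{\cT_i(0)}=\rho\le c_i$. Since $g\ge n/3$ and $\beta\le c/(126\sqrt n)$,
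\[
\Big(\frac1n\sum_ic_i^2\Big)^{1/2}\le1+63\beta\sqrt n\le1+\frac c2\le c .
\]

Now run a protocol that achieves~\eqref{eq:goal} on this random input, and put $\hat s=\bar b^*\hat x$. On the exceptional event its length is still at most $C$ and its error is at most $2$. Hence $\E|\hat s-s|^2\le\eps^2+8e^{-2p}$. Lemma~\ref{lem:choose} gives $C=\Omega(nd\min\{d,\kappa\log\frac1\eps\})$. This part of the proof only needs $\eps\le d^{-4}$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Write $F_i=I-\cT_i$, $F=I-\cT$ and $L=1+c$. The assumptions give
\[
\langle F(y),y-x^\star\rangle\ge\rho\norm{y-x^\star}^2,\qquad\frac1n\sum_i\norm{F_i(x)-F_i(y)}^2\le L^2\norm{x-y}^2 .
\]

\paragraph{Proof of~\eqref{eq:up1}.} We use the Lyapunov function
\[
\Psi^t\eqdef\norm{x^t-x^\star}^2+\norm{w^t-x^\star}^2+\frac{16\gamma^2}\alpha H^t,\qquad H^t\eqdef\frac1n\sum_i\norm{h_i^t-F_i(w^t)}^2 .
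\]
Condition on the state at time $t$, drop the index $t$, and mark the next state with a plus sign. Put
\[
A=\norm{x-y}^2+\norm{w-y}^2,\qquad D=\frac1n\sum_i\norm{F_i(y)-h_i}^2\le2L^2A+2H .
\]
Let $\bar x=(1-\alpha)x+\alpha w$. Since $\cC$ is unbiased, $\E x^+=\bar x-\gamma F(y)$. The function $u\mapsto\norm{u-x^\star}^2-\norm{u-y}^2$ is affine with gradient $2(y-x^\star)$. Using also $x^+-y=-\gamma\delta$ and $1-\alpha\ge\alpha$, we obtain
\[
\E\norm{x^+-x^\star}^2\le(1-\alpha)\norm{x-x^\star}^2+\alpha\norm{w-x^\star}^2-\alpha A-2\gamma\rho\norm{y-x^\star}^2+\gamma^2\E\norm\delta^2 .
\]
By~\eqref{eq:comp}, $\E\norm\delta^2\le2D+\xi^2\le4L^2A+4H+\xi^2$. By convexity,
\[
\norm{w^+-x^\star}^2\le(1-\alpha)\norm{w-x^\star}^2+\alpha\norm{x-x^\star}^2 .
\]
For the selected node, $h_i^+$ equals $F_i(y)$ plus centered compression noise. Therefore
\[
\E\,\frac1n\sum_i\norm{h_i^+-F_i(w)}^2\le(1-\alpha)H+\alpha\big(L^2A+\tfrac18D+\xi^2\big)\le\big(1-\tfrac34\alpha\big)H+\tfrac54\alpha L^2A+\alpha\xi^2 .
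\]
We have $\norm{w^+-w}^2\le2\alpha^2A$. Young's inequality with weights $1+\alpha/4$ and $1+4/\alpha$ then gives
\[
\E H^+\le(1-\alpha/2)H+12\alpha L^2A+2\alpha\xi^2 .
\]
We add these bounds and use $196\gamma^2L^2\le\alpha/2$ and $33\gamma^2\le1$:
\begin{equation}\label{eq:descent}
\E\Psi^+\le\Psi-2\gamma\rho\norm{y-x^\star}^2-\tfrac\alpha2A-4\gamma^2H+\xi^2\le(1-\theta)\Psi+\xi^2 ,
\end{equation}
where $\theta=\min\{\gamma\rho/2,\alpha/4\}$. The last step uses $\norm{x-x^\star}^2+\norm{w-x^\star}^2\le4\norm{y-x^\star}^2+2A$.

We have $\Psi^0\le3$. With $\xi^2=\theta\eps^2/4$ and $T=\lceil\theta^{-1}\log(12/\eps^2)\rceil$, it follows that $\E\norm{x^T-x^\star}^2\le\eps^2/2$. Note that $T=O((n+\sqrt n\,c/\rho)\log\frac1\eps)$.

It remains to bound the length of the messages. We have $\E\Psi^t\le4$ for all $t$, so \eqref{eq:descent} gives $\E[\frac\alpha2A+4\gamma^2H]\le5$, and hence $\E D\le5/\gamma^2$. Let the protocol stop and output $0$ if a vector to be compressed has norm above $\sqrt{10T}/(\gamma\eps)$. By Markov's inequality, this happens with probability at most $\eps^2/2$, so \eqref{eq:goal} holds. The exponent $j$ in the quantizer now takes $O(\ell)$ values, and each message has $6d+O(\log\ell)$ bits.

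\paragraph{Proof of~\eqref{eq:up2}.} If $\norm x\le3$, then $\norm{\cT_i(x)}\le4c\sqrt n$. By rounding to a net, the nodes can evaluate $\cT(x)$ within $\eta\le1$ using $O(nd\log\frac{nc}\eta)$ bits.

With $\eta=\rho\eps/2$, the plain iteration from $0$ satisfies $\norm{x^t-x^\star}\le(1-\rho)^t+\eps/2$. It needs $O(\ell/\rho)$ evaluations.

For the other bound, take $\eta=\rho^2\eps^2/320$ and start from the ball of radius $2$. At the center of gravity $x$ of the current body, compute $f$ with $\norm{f-F(x)}\le\eta$. If $\norm f\le\rho\eps/2$, output $x$, since $\norm{x-x^\star}\le\norm{F(x)}/\rho\le\eps$. Otherwise, intersect the body with $\{y:\langle f,x-y\rangle\ge0\}$. In this case the inequality $\norm{\cT(x)-x^\star}\le\norm{x-x^\star}$ gives
\[
\langle F(x),x-x^\star\rangle\ge\tfrac12\norm{F(x)}^2\ge10\eta .
\]
Since $\norm{x-x^\star}\le3$ and $\norm f\le7$, the cut keeps the ball of radius $\eta$ around $x^\star$. A cut through the center of gravity leaves at most a fraction $1-1/e$ of the volume~\cite{Grunbaum}. The method therefore stops after $O(d\ell)$ evaluations. \qed

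\section{Proofs of Corollaries~\ref{cor:convex} and~\ref{cor:const}}

\paragraph{Corollary~\ref{cor:convex}.} Keep $p$, $S$ and $\bar b$ from Appendix~\ref{app:main}. Put $N=\min\{(\sqrt\chi-1)/2,\,d\}$, $z=N/(N+1)$ and $\mu=(1-z)^2/(2z)=1/(2N(N+1))$. For $x\in\R^d$ with projection $(u,v)$, define
\[
f_1(x)=\tfrac12\norm{u-Uv}^2+\tfrac\mu2\norm{x-\bar b}^2,\qquad f_2(x)=\tfrac12\norm{v-Vu}^2+\tfrac\mu2\norm{x-\bar b}^2 .
\]
Both functions have condition number $(2+\mu)/\mu=(2N+1)^2\le\chi$. The minimizer of their average solves $\frac12(2I-S-S^*)x^\star+\mu x^\star=\mu\bar b$. Equivalently, $(I-zS)(I-zS^*)x^\star=(1-z)^2\bar b$, so
\[
x^\star=\frac{1-z}{1+z}\sum_{l\in\mathbb Z}z^{|l|}S^l\bar b .
\]
Hence $\norm{x^\star}\le1$ and $\bar b^*x^\star=b^*\psi(UV)b$ with $\psi_l=z^{2|l|}/(2N+1)$. Lemma~\ref{lem:choose} with $g=1$ gives the claim. \qed

\paragraph{Corollary~\ref{cor:const}.} We may assume that $d\ge d_0$ and $\kappa\ge126\cdot200$. We apply iterative refinement to the instances used for the second term in Appendix~\ref{app:main}. Let $M_i$ be the linear part of $\cT_i$, and recall that $c_i\ge1$ there.

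Start from $x^0=0$, and suppose that $\norm{x^j-x^\star}\le2^{-j}$. As in Appendix~\ref{app:upper}, compute a vector $r$ within $\rho2^{-j}/100$ of $\cT(x^j)-x^j$. The maps $y\mapsto M_iy+2^{j-2}r$ have an average whose fixed point $y^\star$ is within $1/400$ of $2^{j-2}(x^\star-x^j)$. Also $\norm{2^{j-2}r}\le1$, so these maps satisfy both assumptions whenever the original ones do.

Run the given protocol $O(\log d)$ times on them. Select an output $\hat y$ that is within $2/25$ of more than half of the outputs. With probability at least $1-d^{-10}$, such an output exists and satisfies $\norm{\hat y-y^\star}\le3/25$. Then $x^{j+1}=x^j+2^{2-j}\hat y$ is within $2^{-j-1}$ of $x^\star$. If a step cannot be carried out within its budget of bits, output $0$.

After $O(\log d)$ stages and a projection onto the unit ball, \eqref{eq:goal} holds with $\eps=d^{-4}$. The total length is $O((C+nd)\log^2(ndc/\rho))$. By Appendix~\ref{app:main}, it must be $\Omega(nd\min\{d,\kappa\})$. \qed

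\end{document}
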